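# A Deterministic $(1-\beta/4+\Omega(\beta^2))$-Approximation for Budgeted Allocations with Bid-to-Budget Ratio $\beta$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline budgeted allocation when each bid is at most a $\beta$ fraction of its bidder's budget, for $0<\beta\le 1$. We give a deterministic polynomial-time algorithm that earns a $1-\beta/4+c\beta^2$ fraction of the optimum, where $c>0$ is a small absolute constant. For every $\beta$, this improves the guarantee $1-\beta/4$ of Chakrabarty and Goel [5] and Srinivasan [13]. The bound holds against the configuration LP, and we show that the integrality gap of that LP is $1-\beta/4+\Theta(\beta^2)$.

## 1 Introduction

A search engine that sells advertising must divide its queries among advertisers who limit their spending. In the *Budgeted Allocation* problem, $U$ is a set of $n$ bidders and $V$ is a set of $m$ keywords. Bidder $i$ has a budget $B_i>0$ and bids $b_{ij}\ge0$ on keyword $j$. For a set $S$ of keywords it pays
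$$v_i(S)=\min(B_i,b_i(S)),\qquad\text{where } b_i(S)=\sum_{j\in S}b_{ij}.$$
We seek disjoint sets, one per bidder, that maximize the total payment. We state guarantees as fractions of the optimum.

In sponsored search, one bid is usually a small part of a budget, and the online algorithm of Mehta et al. [12] is designed for that case. We measure the size of the bids by a parameter $\beta\in(0,1]$ such that $b_{ij}\le\beta B_i$ for all $i,j$. Lowering a bid to its bidder's budget changes no payment, so $\beta=1$ is the unrestricted problem.

Azar, Birnbaum, Karlin, Mathieu and Nguyen [2] gave a deterministic offline algorithm with guarantee $2/3$. Chakrabarty and Goel [5] and Srinivasan [13] raised this to $1-\beta/4$, and hence to $3/4$ in general. Kalaitzis [8] later obtained $3/4+c_0$ for a small constant $c_0>0$, using randomization. His bound exceeds $1-\beta/4$ only when $\beta>1-4c_0$. To our knowledge, $1-\beta/4$ has remained the best published guarantee for all smaller $\beta$, and the best published deterministic guarantee for all $\beta$.

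### 1.1 Our Results

We give a deterministic algorithm with guarantee $1-\beta/4+c\beta^2$ for every $\beta\in(0,1]$, where $c>0$ is an absolute constant (Sections 2 and 3). The bids may be non-uniform, and the budgets may differ arbitrarily. The constant $c$ is small and we do not compute it. In particular, for $\beta$ near $1$ we do not claim a better constant than randomized algorithms achieve. What is new in that range is determinism.

The algorithm never solves the configuration LP, but its guarantee holds against the value of that LP. In this comparison the term $\beta^2$ has the right order: for every $\beta$ there is an instance whose optimum is at most $1-\beta/4+\beta^2/8$ times the LP value (Section 4). This limits the relaxation and is not a hardness result.

### 1.2 Related Work

Andelman and Mansour [1] proved a guarantee of $1-1/e$. The configuration LP for the problem was proposed in [5]. Kalaitzis, Mądry, Newman, Poláček and Svensson [9] used it to beat $3/4$ in two special cases, and showed that its integrality gap is at most $2\sqrt2-2$. For unrestricted bids it is NP-hard to beat $15/16$ [5], and hard to beat $227/243$ under the Unique Games Conjecture [14]. Kell and Sun [10] treat general concave valuations, with guarantees that match the gap of the assignment relaxation.

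We use several ideas from earlier work. Reducing a fractional solution to a forest goes back to [1, 2]. Our path rounding follows Srinivasan [13], who builds on dependent rounding [7]. For $\beta=1$, our smoothed objective is the bound on rounded revenue in [8, Lemma 1]. Negative correlation between bidders, followed by a second allocation phase, is central to [9], and a second phase also appears in [6]. We round a packing program by the alteration method of Bansal et al. [3], and we derandomize by maintaining a distribution of small support, as Buchbinder and Feldman do [4]. The main new part is the charging argument of Section 3.

## 2 The Approximation Algorithm

### 2.1 High-level Idea

Call $u_i=\beta B_i$ the *unit* of bidder $i$. We discard keywords on which nobody bids. We may assume $\beta\ge1/m$, since otherwise no budget can be exceeded and each keyword can go to its highest bidder.

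A solution of the *configuration LP* gives each bidder $i$ a random set $C_i\subseteq V$. The marginals $y_{ij}=\Pr[j\in C_i]$ must satisfy $Y_j:=\sum_i y_{ij}\le1$, and the objective is $\sum_i\mathbb E\,v_i(C_i)$. Its maximum, denoted CLP, is at least the optimal revenue.

The algorithm solves a different program, which anticipates the loss from rounding. Define
$$Q_i(\ell,\theta)=\theta\ell+(1-\theta)B_i-\theta(1-\theta)u_i,\qquad \psi_i(\ell)=\min_{0\le\theta\le1}Q_i(\ell,\theta).$$
The function $\psi_i$ equals $\ell$ for $\ell\le B_i-u_i$, equals $B_i$ for $\ell\ge B_i+u_i$, and equals $\ell-(\ell-B_i+u_i)^2/(4u_i)$ in between. It is concave and nondecreasing. Its derivative is the minimizing $\theta$, which is $(B_i+u_i-\ell)/(2u_i)$ clipped to $[0,1]$. Hence
$$\psi_i(\ell-t)\ge\psi_i(\ell)-\psi_i'(\ell)\,t-\frac{t^2}{4u_i}.\tag{1}$$

Let $P$ be the following program, in which $x_{ij}$ is fixed to $0$ when $b_{ij}=0$:
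$$\max\sum_{i\in U}\psi_i(\ell_i)\quad\text{s.t.}\quad \ell_i=\sum_j b_{ij}x_{ij}\ \ \forall i,\qquad \sum_i x_{ij}=1\ \ \forall j,\qquad x\ge0.$$
We call $\ell_i$ the *load* of $i$.

**Lemma 1.** *In polynomial time one can find an optimal solution $x$ of $P$ whose support is a forest $G$. Put $\lambda_i=\psi_i'(\ell_i)$ and $\pi_j=\max_i\lambda_ib_{ij}$. Then $\lambda_ib_{ij}=\pi_j$ on every edge of $G$, and so $\sum_j\pi_j=\sum_i\lambda_i\ell_i$.*

*Proof.* We have $\psi_i(\ell)=\max\{t-q^2/(4u_i): t\le\ell,\ q\ge t-B_i+u_i\}$. Thus $P$ is a convex quadratic program, which can be solved exactly in polynomial time [11].

On a cycle of the support, we can shift mass while preserving all keyword totals and all loads except one. Choose the direction in which that load does not decrease, and continue until an edge vanishes. Optimality is preserved, and repeating this produces a forest. The claim about $\pi_j$ is the first-order optimality condition. □

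Rounding will leave each bidder with a fixed set and a lottery for at most one more keyword. Such a lottery is worth at least $\psi_i$.

**Lemma 2.** *Fix a bidder and omit its index. Suppose it receives a set $I$ and, with probability $p$, one further keyword of bid $h\in[0,u]$. Put*
$$\ell=b(I)+ph,\qquad\lambda=\psi'(\ell),\qquad a=B-b(I),\qquad s=h-a,$$
*and write its expected payment as $\psi(\ell)+g$. If $a,s\ge0$, then*
$$g\ge(1-p-\lambda)^2u+p(1-p)(u-h).$$
*Otherwise $g\ge\min(\lambda,1-\lambda)^2u$.*

*Proof.* The quadratic $Q(\ell,\cdot)$ has leading coefficient $u$ and is minimized over $[0,1]$ at $\lambda$. So $Q(\ell,\theta)\ge\psi(\ell)+(\theta-\lambda)^2u$ for $\theta\in[0,1]$. If $a,s\ge0$, the expected payment is
$$B-(1-p)a=Q(\ell,1-p)+p(1-p)(u-h).$$
If $a<0$ it is $B=Q(\ell,0)$, and if $s<0$ it is $\ell=Q(\ell,1)$. □

The worst lottery leaves a bidder half a unit above or half a unit below its budget, each with probability $1/2$. Suppose the optimum fills that budget almost exactly. Then the two bundles differ in value by about half a unit, so they cannot differ only in keywords worth a whole unit. For two such bidders with the same unit and the same bid, moving a keyword worth less than a unit from the one above budget to the one below budget increases the revenue.

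Our algorithm looks for these moves. We will show that either they recover $\Omega(\beta)$ units per bidder, or an allocation within $G$ is already good enough.

### 2.2 The Algorithm

Algorithm 1 uses three subroutines, described in Section 2.3. It depends on two absolute constants, $\eta\in(0,1/10]$ and $A\ge1$, which are fixed in Section 3.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. On every instance with $b_{ij}\le\beta B_i$ for all $i,j$, where $0<\beta\le1$, Algorithm 1 returns an allocation of revenue at least $(1-\beta/4+c\beta^2)\,\mathrm{CLP}$. It is deterministic and runs in polynomial time.*

```
Algorithm 1: Budgeted Allocation with bid-to-budget ratio β

Input: Bids b_ij and budgets B_i with b_ij ≤ β B_i.
Output: An allocation.

compute an optimal solution x of P supported on a forest G (Lemma 1).
obtain one allocation by Forest Rounding, with ε = β²/(2A).
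obtain a distribution D over allocations by Path Rounding.
for each allocation in the support of D do
    improve it by Move Rounding;
end
return the best allocation found.
```

For the analysis, fix an optimal solution $(C_i)$ of the configuration LP. By removing unnecessary keywords we may assume that $b_i(C_i)\le2B_i$ always. Put $w_i=\mathbb E\,v_i(C_i)$ and $o_i=\mathbb E\,b_i(C_i)$. Then $o_i\le2w_i\le2B_i$.

For $z\in[0,1]^V$, let $v_i^+(z)$ be the maximum of $\mathbb E\,v_i(S)$ over random sets $S$ with marginals $z$. This function is concave, and
$$v_i^+(z)\ge\psi_i\Big(\sum_jb_{ij}z_j\Big).\tag{2}$$
To see (2), ignore zero bids and repeatedly shift two fractional coordinates against each other until one becomes integral. Do this at random, preserving the load and the expectations. When at most one fractional coordinate remains, apply Lemma 2.

**Definition 4.** *Let $r_{ij}=\pi_j-\lambda_ib_{ij}\ge0$ and $x_i=(x_{ij})_{j\in V}$. The* slack *is $\Delta=R+\sum_i(K_i+\Lambda_i)$, where*
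$$R=\sum_j\pi_j-\sum_i\lambda_io_i=\sum_j\pi_j(1-Y_j)+\sum_{i,j}y_{ij}r_{ij},$$
$$K_i=v_i^+(x_i)-\psi_i(\ell_i),\qquad \Lambda_i=Q_i(o_i,\lambda_i)-(1-\beta/4)w_i.$$

Clearly $R\ge0$, and $K_i\ge0$ by (2).

**Lemma 5.** *We have*
$$\sum_i\psi_i(\ell_i)=(1-\beta/4)\,\mathrm{CLP}+R+\sum_i\Lambda_i.$$
*For every bidder, $\Lambda_i\ge(\lambda_i-\frac12)^2\beta w_i$. If $|\lambda_i-\frac12|\le\frac1{20}$, then also $\mathbb E|b_i(C_i)-B_i|\le5\Lambda_i$.*

*Proof.* The identity follows from $\psi_i(\ell_i)=Q_i(o_i,\lambda_i)+\lambda_i(\ell_i-o_i)$ and Lemma 1.

For the other claims, omit the index $i$. Since $Q$ is affine in its first argument, $\Lambda=\mathbb E\,F(b(C))$, where
$$F(t)=Q(t,\lambda)-(1-\tfrac\beta4)\min(B,t)=(\lambda-\tfrac12)^2u+\begin{cases}\lambda(t-B)&t\ge B,\\(1-\lambda-\frac\beta4)(B-t)&t\le B.\end{cases}$$
On $[0,B]$ the function $F$ is affine, and $F(0)=(1-\lambda)(B-\lambda u)\ge0$. Therefore $F(t)\ge(\lambda-\frac12)^2\beta\min(B,t)$ for all $t\ge0$. If $|\lambda-\frac12|\le\frac1{20}$, both $\lambda$ and $1-\lambda-\beta/4$ are at least $1/5$, so $F(t)\ge|t-B|/5$. □

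Let $\Gamma\ge0$ be the expected revenue added by Move Rounding to an allocation drawn from $\mathcal D$. The next lemma is proved in Section 3.

**Lemma 6.** *For suitable absolute constants $\eta$ and $A$, we have $\beta^2\,\mathrm{CLP}\le A(\Delta+\Gamma)$.*

*Proof of Theorem 3.* The subroutines are deterministic and take polynomial time, by Lemmas 7, 9 and 10 below. By Lemmas 5 and 7, Forest Rounding earns at least
$$(1-\beta/4-\varepsilon)\,\mathrm{CLP}+\Delta.$$
By Lemmas 5 and 9(b), the best of the other allocations earns at least
$$(1-\beta/4)\,\mathrm{CLP}+\Gamma.$$
Average the two bounds and apply Lemma 6. Since $\varepsilon=\beta^2/(2A)$, the theorem holds with $c=1/(4A)$. □

### 2.3 The Rounding Subroutines

Root each tree of $G$ at a bidder.

#### Forest Rounding

*Rounding.* Let $b_{\max}$ be the largest bid. Round all bids down to multiples of $\varepsilon b_{\max}/m$, and find the best allocation that uses only edges of $G$.

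This is done by dynamic programming. For each bidder, compute the best revenue of its subtree with and without its parent keyword. For each keyword, compute the best revenue of its subtree when the keyword is available to its children and when it is not. A bidder combines its child keywords with a knapsack table indexed by the $O(m^2/\varepsilon)$ possible rounded loads.

*Analysis.* On a forest, all bidders can attain $v_i^+$ at once.

**Lemma 7.** *Forest Rounding takes polynomial time and earns at least $\sum_iv_i^+(x_i)-\varepsilon\,\mathrm{CLP}$.*

*Proof.* The running time is polynomial because $\beta\ge1/m$. Rounding the bids costs at most $\varepsilon b_{\max}\le\varepsilon\,\mathrm{CLP}$. It remains to construct a random allocation on $G$ with expected revenue $\sum_i v_i^+(x_i)$.

For each bidder, fix a distribution attaining $v_i^+(x_i)$, and sample from the roots downward. A root draws a set from its distribution. If a bidder $i$ does not take its child keyword $j$, give $j$ to its child $k$ with probability $x_{kj}/(1-x_{ij})$. Each child then draws from its own distribution, conditioned on whether it received $j$. By induction, $k$ receives $j$ with probability $x_{kj}$, so its set has the prescribed distribution. □

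#### Path Rounding

*Rounding.* We first describe a random walk $z$ that starts at $x$. A keyword with a fractional edge has at least two such edges. So while $z$ is not integral, the forest of fractional edges contains a path $i_0,j_1,i_1,\dots,j_r,i_r$ whose ends are leaves and are bidders.

Consider the direction that moves each $j_t$ from $i_{t-1}$ to $i_t$, at rates that preserve the loads of the interior bidders. Go as far as possible in this direction or in the opposite one, with probabilities that make the expected change zero. Each step makes an edge integral, so there are at most $n+m$ steps. Let $S_i$ be the final set of bidder $i$. We call $i$ the *holder* of the keywords in $S_i$.

**Definition 8.** *A bidder* settles *at the first time when it has at most one fractional edge. Its* record *consists of the set $I_i$ that it then owns integrally, the keyword on the fractional edge, called its* pivot, *and the fraction $p_i$ on that edge. Let $h_i$ be its bid on the pivot. If there is no pivot, let $p_i=h_i=0$.*

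*The* deficit *of the bidder is $a_i=B_i-b_i(I_i)$, and its* surplus *is $s_i=h_i-a_i$. It is* balanced *if each of $p_i$, $a_i/u_i$ and $s_i/u_i$ is within $\eta$ of $1/2$. A balanced bidder* wins *if its pivot ends in $S_i$, and* loses *otherwise.*

The ends of a path are settled and its interior bidders are not. Thus each bidder still has load $\ell_i$ when it settles. Let $\hat z_{ij}$ equal $z_{ij}$ until $i$ settles, and keep it fixed from then on.

Let $E_{ij}$ be the event that all three of the following hold:

- the holder $k$ of $j$ is not $i$;
- $k$ is unbalanced or wins;
- $i$ is unbalanced or loses.

*Analysis.* We need three properties of the walk, and a small explicit distribution can have all of them.

**Lemma 9.** *In deterministic polynomial time one can list a distribution $\mathcal D$ over final states of the walk, with their records, such that*

*(a) $\Pr[j\in S_i]=\mathbb E\,\hat z_{ij}=x_{ij}$ for all $i,j$;*

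*(b) $\mathbb E\sum_iv_i(S_i)\ge\sum_i\psi_i(\ell_i)$;*

*(c) $\Pr[E_{ij}]\ge(1-x_{ij})/9$ for all $i,j$.*

*Proof.* We first consider the walk itself. Both $z$ and $\hat z$ are martingales, which gives (a).

For a settled bidder, let $\tilde p_i$ be the current fraction of its pivot. Let $\Psi_i=\psi_i(\ell_i)$ before $i$ settles. Afterwards, let $\Psi_i$ be its expected payment when it gets $I_i$ and, with probability $\tilde p_i$, its pivot. This quantity is affine in $z$, and by Lemma 2 settling does not decrease $\Psi_i$. Hence $\sum_i\Psi_i$ is a submartingale, which gives (b).

For (c), define $L_k$ and $H_{kj}$ as follows.

| State of bidder $k$ | $L_k$ | $H_{kj}$ |
|---|---|---|
| not settled | $1/3$ | $z_{kj}/3$ |
| settled and unbalanced | $1$ | $z_{kj}$ |
| settled and balanced | $1-\tilde p_k$ | $\tilde p_k$ if $j\in I_k$ or $j$ is the pivot, and $0$ otherwise |

Fix $i,j$, and put $H=\sum_{k\ne i}H_{kj}$ and $\Phi_{ij}=L_iH$. Initially $\Phi_{ij}\ge(1-x_{ij})/9$, and at the end $\Phi_{ij}$ is the indicator of $E_{ij}$. So it suffices to show that $\Phi_{ij}$ is a submartingale.

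Split a step into changing $z$ and then marking the newly settled bidders. The second part decreases no entry of the table, because $p_k\in[0.4,0.6]$ for a balanced bidder. During the first part, $L_i$ and $H$ are affine in $z$. The expected change of their product is therefore the expected product of their changes.

Now $L_i$ changes only if $i$ is a balanced end of the path, say $i=i_0$. Consider the direction that moves each $j_t$ from $i_{t-1}$ to $i_t$, in which $L_i$ increases. There are two cases.

1. *$j$ is on the path.* The coefficient of $z_{kj}$ in $H$ is $0$ for $k=i_0$, is $1/3$ for an interior $k$, and is $1$ for $k=i_r$ when $j$ is its pivot. So $j$ moves to a bidder whose coefficient is at least as large.
2. *$j$ is not on the path.* Then $H$ can change only through $\tilde p_{i_r}$, which increases.

In both cases $H$ does not decrease. In the opposite direction both signs are reversed, so the product of the changes is always nonnegative. This proves (c).

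To derandomize, maintain a distribution over states that satisfies
$$\mathbb E z=\mathbb E\hat z=x,\qquad \mathbb E\sum_i\Psi_i\ge\sum_i\psi_i(\ell_i),\qquad \mathbb E\,\Phi_{ij}\ge(1-x_{ij})/9\quad\forall i,j.$$
In each round, replace every non-final state by its two successors. We have shown that the constraints remain feasible. They are linear in the probabilities, so a basic feasible solution uses at most $3nm+2$ states, and we keep only those. After $n+m$ rounds all states are final.

The numbers have polynomial length. Indeed, a step multiplies the common denominator of $z$ by an integer whose length is polynomial in that of the bids, and the right-hand sides above never change. □

#### Move Rounding

*Rounding.* Fix a state in the support of $\mathcal D$. A *move* is a pair $(i,j)$ such that $i$ is balanced and loses, the holder $k$ of $j$ is balanced and wins, and the *profit*
$$\gamma_{ij}=\min(b_{ij},a_i)+\min(b_{kj},s_k)-b_{kj}$$
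is positive. Performing the move gives $j$ to $i$. For all other pairs, put $\gamma_{ij}=0$.

Regard every bidder and keyword as a resource of capacity $1$. The move has size $1$ at $j$, size $\min(b_{ij},a_i)/a_i$ at $i$, and size $\min(b_{kj},s_k)/s_k$ at $k$. The *move LP* has a variable $t_{ij}\ge0$ for each move. It maximizes $\sum\gamma_{ij}t_{ij}$, subject to using at most $1/12$ of each resource. We solve this LP, select moves as in the next proof, and perform them.

*Analysis.* Half of the LP value is recovered.

**Lemma 10.** *In deterministic polynomial time one can find moves that increase the revenue by at least half the optimum of the move LP.*

*Proof.* First, a set of moves that respects the capacities earns at least its total profit. A losing bidder $i$ that receives a set $T$ gains
$$\min(a_i,b_i(T))\ge\sum_{j\in T}\min(b_{ij},a_i).$$
A winning bidder $k$ that gives up a set $T$ pays less by
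$$\max(0,b_k(T)-s_k)\le\sum_{j\in T}\big(b_{kj}-\min(b_{kj},s_k)\big).$$

Order the moves at each resource by nonincreasing size. Given a selection $X\in\{0,1\}^{\text{moves}}$, discard a selected move if, at one of its resources, it and the earlier selected moves have total size above $1$. The surviving moves respect the capacities. When a move is discarded, the earlier selected moves at that resource have total size above $1/2$.

Let $\sigma_e(X)$ be the total size of the selected moves other than $e$, summed over the three resources of $e$. The surviving profit is at least
$$\sum_e\gamma_eX_e\big(1-2\sigma_e(X)\big).$$
If the $X_e$ are independent with means $t_e$, then $\mathbb E\,\sigma_e\le1/4$. So this multilinear polynomial has expectation at least $\frac12\sum_e\gamma_et_e$. Fix the variables one at a time without decreasing its conditional expectation. □

## 3 The Charging Argument

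In this section we prove Lemma 6. The constants hidden in $O(\cdot)$ are absolute. They do not depend on $\eta$, on $\beta$ or on the instance.

### 3.1 Critical Bidders

**Definition 11.** *Bidder $i$ is* critical *if $|\lambda_i-\frac12|\le\eta/4$ and $K_i\le\eta^2u_i/64$. Let $U^*$ be the set of critical bidders, and let $Z=\sum_{i\in U^*}u_i$. A quantity is* negligible *if its absolute value is*
$$O\Big(\eta Z+\frac{\Delta}{\eta^2\beta}\Big).$$

Being critical does not depend on the state drawn from $\mathcal D$. A critical bidder has $\lambda_i\ge1/3$ and $\ell_i=B_i+(1-2\lambda_i)u_i$. With Lemma 5, this gives
$$b_{ij}\le3\pi_j,\qquad \ell_i\le2B_i,\qquad|o_i-\ell_i|\le5\Lambda_i+\eta u_i\qquad(i\in U^*).\tag{3}$$

The other bidders are paid for by the slack. By Lemma 5 and $\beta w_i\le u_i$, each of them satisfies $\beta w_i\le64(\Lambda_i+K_i)/\eta^2$. Therefore
$$\sum_{i\notin U^*}\lambda_io_i\le2\sum_{i\notin U^*}w_i\le\frac{128\Delta}{\eta^2\beta}.\tag{4}$$
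By Lemma 1, (3) and (4), the sum
$$\sum_{i\notin U^*}\lambda_i\ell_i=R+\sum_{i\notin U^*}\lambda_io_i+\sum_{i\in U^*}\lambda_i(o_i-\ell_i)\quad\text{is negligible.}\tag{5}$$

Put $\mu_{ij}=\min(x_{ij},1-x_{ij})$. For a critical bidder, also put
$$\omega_{ij}=\min(b_{ij},u_i-b_{ij}),\qquad M_i=\sum_jb_{ij}\mu_{ij}.$$
Thus $\omega_{ij}$ is the distance from $b_{ij}$ to the nearest multiple of $u_i$.

The next three lemmas concern one critical bidder. In their proofs we omit its index and scale so that $u=1$ and $B=1/\beta$.

We use the following *lottery set* $S$. Draw the bidder's record from $\mathcal D$, take $I$, and add the pivot if a fresh coin of bias $p$ comes up heads. By Lemma 9(a), $S$ has marginals $x$. If $g$ is the quantity that Lemma 2 assigns to the record, it follows that $\mathbb E\,v(S)=\psi(\ell)+\mathbb E g$ and $0\le\mathbb E g\le K$.

**Lemma 12.** *A critical bidder $i$ is unbalanced with probability at most $16K_i/(\eta^2u_i)\le1/4$. Moreover,*
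$$\sum_j\omega_{ij}\big(y_{ij}(1-x_{ij})+x_{ij}(1-y_{ij})\big)\ge0.3\,u_i-5\Lambda_i.$$

*Proof.* Suppose that $g\le\eta^2/16$. Lemma 2 gives $a,s\ge0$ and $|1-p-\lambda|\le\eta/4$. Then $|p-\frac12|\le\eta/2$, and so $1-h\le5g\le\eta/32$. Since
$$a=2\lambda-1+ph=\lambda-(1-p-\lambda)-p(1-h)$$
and $s=h-a$, both $a$ and $s$ are within $\eta$ of $1/2$. So the bidder is balanced. Markov's inequality now gives the first claim.

Take $S$ independent of the LP set $C$. The sum in the second claim is $\mathbb E\sum_{j\in S\triangle C}\omega_j$. Let $\|t\|$ denote the distance from $t$ to the nearest integer. By the triangle inequality,
$$\sum_{j\in S\triangle C}\omega_j\ge\|b(S)-b(C)\|\ge\|b(S)-B\|-|b(C)-B|.$$
For a balanced record, $b(S)-B\in\{-a,s\}$, so $\|b(S)-B\|\ge0.4$. Take expectations and apply Lemma 5. □

We next show that small $K$ forces the lottery to be nearly rigid. Suppose we modify $S$ into a random set $S'$ with marginals $x+d$, where $|d_j|\le\mu_j$ for all $j$. Then $x-d\in[0,1]^V$, and concavity gives $2v^+(x)\ge\mathbb E\,v(S')+v^+(x-d)$. Writing $t=\sum_jb_jd_j$, we obtain from (1) and (2) that
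$$2K\ge\mathbb E[v(S')-v(S)]-\lambda t-t^2/4.\tag{6}$$

For $i\in U^*$, let $\rho_i$ be a median of $a_i/u_i$ conditioned on $i$ being balanced. Put $\delta_i=\rho_i-\lambda_i$, so that $|\delta_i|\le2\eta$. Define the random variable
$$\xi_i=\begin{cases}|a_i/u_i-\rho_i|+|s_i/u_i-(1-\rho_i)|&\text{if $i$ is balanced,}\\1&\text{otherwise.}\end{cases}$$

**Lemma 13.** *Every critical bidder satisfies $\mathbb E\,\xi_i=O\big(K_i/(\eta^2u_i)\big)$.*

*Proof.* Let $\chi$ be the indicator that the record is balanced. Since $\rho$ is a median, there is a function $\sigma\in[-1,1]$ of the record such that $\mathbb E\sigma=0$, $\sigma=0$ when $\chi=0$, and $\sigma(a-\rho)=\chi|a-\rho|$.

Obtain $S'$ by changing the bias of the coin from $p$ to $p+\sigma/3$. Balanced records have $p\in[0.4,0.6]$, so this is a valid probability, and
$$|d_j|\le\tfrac13\Pr[\chi=1\text{ and $j$ is the pivot}]\le\mu_j.$$
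On a balanced record the pivot adds $a$ to the payment. Hence
$$\mathbb E[v(S')-v(S)]=\tfrac13\mathbb E[\sigma a]=\tfrac13\mathbb E\big[\chi|a-\rho|\big].$$

Lemma 2 gives $\chi(1-h)\le5g$. Thus $t=\frac13\mathbb E[\sigma(h-1)]$ satisfies $|t|\le5K/3\le1$, and $\lambda t+t^2/4\le|t|$. Now (6) yields $\mathbb E[\chi|a-\rho|]\le11K$.

Finally, $\xi\le2|a-\rho|+(1-h)$ on balanced records. Together with Lemma 12, this gives $\mathbb E\,\xi\le27K+16K/\eta^2$. □

**Lemma 14.** *Every critical bidder satisfies $\sum_j\omega_{ij}\mu_{ij}=O\big(K_i/(\eta\beta)+\eta M_i\big)$.*

*Proof.* Put $\tau=\eta\beta$. Since $M\le\ell\le2B$, we have $\tau M\le2\eta$.

We modify $S$ only when the record is balanced. On heads, call the keywords of $S$ *eligible*. On tails, call the keywords outside $S$ eligible, except for the pivot. For a given balanced record, each keyword is eligible for exactly one result of the coin. So each keyword is eligible with probability at least $0.4\cdot\frac34=0.3$.

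Put each eligible $j$ into a set $T$ independently with probability $\tau\mu_j$, and let $S'=S\triangle T$. Then $|d_j|\le\mu_j$ and $|t|\le\tau M$. On a balanced record, the change in $v(\cdot)-\lambda b(\cdot)$ is
$$\min(\alpha,b(T))-\nu\,b(T),$$
where $(\alpha,\nu)=(a,\lambda)$ on tails and $(\alpha,\nu)=(s,1-\lambda)$ on heads. In both cases $\alpha$ and $\nu$ are within $\eta$ of $1/2$.

For numbers $q_j\in[0,1]$ we have
$$\min\Big(1,\sum_j q_j\Big)\ge1-\prod_j(1-q_j)\ge\sum_j q_j-\sum_{j<j'}q_jq_{j'}.$$
Taking $q_j=\min(\alpha,b_j)/\alpha$ for $j\in T$, the change is at least
$$\sum_{j\in T}\big(\min(\alpha,b_j)-\nu b_j\big)-\frac1\alpha\sum_{j<j'\in T}b_jb_{j'}.$$
Each term of the first sum is at least $\min(\frac12,b_j)-b_j/2-3\eta b_j=\omega_j/2-3\eta b_j$. The subtracted term has expectation at most $\frac54(\tau M)^2$. So (6) gives
$$2K\ge\tau\Big(0.15\sum_j\omega_j\mu_j-3\eta M\Big)-\tfrac32(\tau M)^2\ge\tau\Big(0.15\sum_j\omega_j\mu_j-6\eta M\Big).\qquad\square$$

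The forest structure controls the terms $\eta M_i$.

**Lemma 15.** *The sum $\sum_{i\in U^*}\big(\eta M_i+\sum_j\omega_{ij}\mu_{ij}\big)$ is negligible.*

*Proof.* If $i$ is the parent of keyword $j$ in $G$, then $\mu_{ij}\le1-x_{ij}$, which is the total fraction held by the children of $j$. Hence $\sum_i\mu_{ij}\le2\sum_{k\text{ child of }j}x_{kj}$.

A bidder $k$ is a child of at most one keyword $j$. For that keyword, $\pi_jx_{kj}=\lambda_kb_{kj}x_{kj}\le\min(u_k,\lambda_k\ell_k)$. By (3),
$$\sum_{i\in U^*}M_i\le3\sum_{i,j}\pi_j\mu_{ij}\le6Z+6\sum_{k\notin U^*}\lambda_k\ell_k.$$
The claim follows from (5) and Lemma 14. □

### 3.2 A Solution of the Move LP

For $i\notin U^*$, put $\delta_i=0$, $\omega_{ij}=0$ and $\xi_i=1$. We first split the profit of a move between its two bidders.

**Lemma 16.** *If $E_{ij}$ occurs and $k$ is the holder of $j$, then*
$$\gamma_{ij}\ge\Big(\frac{\omega_{ij}}3+\delta_ib_{ij}\Big)+\Big(\frac{\omega_{kj}}3-\delta_kb_{kj}\Big)-9\big(\xi_i\lambda_ib_{ij}+\xi_k\lambda_kb_{kj}+r_{ij}\big).$$

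*Proof.* The walk stays within $G$, so $\lambda_kb_{kj}=\pi_j=\lambda_ib_{ij}+r_{ij}$. There are two cases.

1. *One of $i,k$ is unbalanced or not critical.* Then the subtracted term is at least $9\pi_j$. By (3), each of the first two brackets is at most $3\pi_j$. So the right side is at most $0\le\gamma_{ij}$.

2. *Both are critical and balanced.* Then $i$ loses and $k$ wins. For $b\in[0,1]$ and $\alpha,\rho\in[0.4,0.6]$ we have
$$\min(b,\alpha)\ge\min(b,\rho)-3|\alpha-\rho|b\ge\rho b+\tfrac13\min(b,1-b)-3|\alpha-\rho|b.$$
The first inequality holds because the two minima agree when $b\le1/3$. The second holds because $\min(b,\rho)-\rho b=\min((1-\rho)b,\rho(1-b))$.

   Apply this in the unit of $i$ with $(\alpha,\rho)=(a_i/u_i,\rho_i)$, and in the unit of $k$ with $(\alpha,\rho)=(s_k/u_k,1-\rho_k)$. This gives
$$\gamma_{ij}\ge\rho_ib_{ij}-\rho_kb_{kj}+\frac{\omega_{ij}+\omega_{kj}}3-3\xi_ib_{ij}-3\xi_kb_{kj}.$$
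Now use $\rho_ib_{ij}-\rho_kb_{kj}=\delta_ib_{ij}-\delta_kb_{kj}-r_{ij}$ and $\lambda_i,\lambda_k\ge1/3$. □

Summed over a whole budget, the terms $\delta_ib_{ij}$ can be much larger than a unit. We therefore weight the moves so that what a bidder receives nearly cancels what it gives up.

*Proof of Lemma 6.* Define
$$N_{ij}=\frac{1-x_{ij}}{\Pr[E_{ij}]}\,\mathbf 1[E_{ij}],$$
with $N_{ij}=0$ when $x_{ij}=1$. By Lemma 9(c), $0\le N_{ij}\le9$ and $\mathbb E N_{ij}=1-x_{ij}$.

In each state, give the move $(i,j)$ the value $t_{ij}=\beta y_{ij}N_{ij}/600$. This uses at most $9/600$ of a keyword. A losing bidder has $\sum_jy_{ij}b_{ij}\le2B_i$ and $a_i\ge0.4u_i$. A winning bidder has $b_k(S_k)\le2B_k$ and $s_k\ge0.4u_k$. So each bidder is used to extent at most $9\cdot2/(600\cdot0.4)<1/12$, and $t$ is feasible for the move LP. By Lemma 10,
$$\Gamma\ge\frac{\beta W}{1200},\qquad\text{where } W=\mathbb E\sum_{i,j}y_{ij}N_{ij}\gamma_{ij}.\tag{7}$$
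We bound $W$ with Lemma 16, taking its three terms in turn.

*The subtracted term.* Since $N_{ij}\le9$ and $Y_j\le1$, its total contribution is
$$O\Big(\sum_i\lambda_io_i\,\mathbb E\xi_i+\sum_k\lambda_k\,\mathbb E[\xi_kb_k(S_k)]+R\Big).$$
For a critical bidder, $o_i\le2B_i$ and $b_i(S_i)\le\ell_i+u_i\le3B_i$. By Lemma 13, it contributes $O(K_i/(\eta^2\beta))$. By Lemma 9(a), any other bidder contributes $O(\lambda_io_i+\lambda_i\ell_i)$. So the total is negligible by (4) and (5).

*The receiver's term.* Its contribution is exactly
$$\sum_{i\in U^*}\sum_jy_{ij}(1-x_{ij})\Big(\frac{\omega_{ij}}3+\delta_ib_{ij}\Big).\tag{8}$$

*The holder's term.* For $k\ne i$, put $n_{kij}=\mathbb E\big[N_{ij}\mathbf 1[j\in S_k]\big]$. Then
$$0\le n_{kij}\le9x_{kj},\qquad \sum_{k\ne i}n_{kij}=1-x_{ij}=\sum_{k\ne i}x_{kj}.$$
The first fact gives $|n_{kij}-x_{kj}|\le8x_{kj}$. By the second, these differences sum to zero over $k\ne i$, so also $|n_{kij}-x_{kj}|\le8(1-x_{kj})$. Hence $|n_{kij}-x_{kj}|\le8\mu_{kj}$, and
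$$\Big|\sum_{i\ne k}y_{ij}n_{kij}-x_{kj}(1-y_{kj})\Big|\le8\mu_{kj}+x_{kj}(1-Y_j).$$
The holder's term therefore contributes
$$\sum_{k\in U^*}\sum_jx_{kj}(1-y_{kj})\Big(\frac{\omega_{kj}}3-\delta_kb_{kj}\Big),\tag{9}$$
up to an error of
$$O\Big(\sum_{k\in U^*}\Big(\eta M_k+\sum_j\omega_{kj}\mu_{kj}\Big)+\sum_j\pi_j(1-Y_j)\Big).$$
This error is negligible by Lemma 15 and the definition of $R$.

Now add (8) and (9). For a critical bidder $i$, the terms with $\delta_i$ sum to $\delta_i(o_i-\ell_i)$, and by (3) their total over $U^*$ is negligible. The terms with $\omega_{ij}$ sum to at least $u_i/10-2\Lambda_i$, by Lemma 12. So there is an absolute constant $A_0\ge1$, independent of $\eta$, such that
$$W\ge\frac Z{10}-A_0\Big(\eta Z+\frac\Delta{\eta^2\beta}\Big).$$

Take $A_0$ to be an integer and fix $\eta=1/(20A_0)$. With (7), we get
$$\beta Z\le24000\,\Gamma+\frac{20A_0}{\eta^2}\Delta.$$
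Finally, $\beta w_i\le u_i$ and (4) give
$$\beta^2\,\mathrm{CLP}=\beta^2\sum_iw_i\le\beta Z+\frac{64}{\eta^2}\Delta.$$
The lemma follows with $A=24000+(20A_0+64)/\eta^2$. □

## 4 The Integrality Gap of the Configuration LP

Let $\operatorname{gap}(\beta)$ be the infimum of the optimal revenue divided by CLP, over all instances with $b_{ij}\le\beta B_i$ for all $i,j$. Our upper bound adapts the $5/6$ example of Chakrabarty and Goel [5] by adding private keywords and subdividing the cheap ones. The instance is *uniform*: all positive bids on a keyword equal one price.

**Theorem 17.** *With $c$ as in Theorem 3, every $\beta\in(0,1]$ satisfies*
$$1-\frac\beta4+c\beta^2\le\operatorname{gap}(\beta)\le1-\frac{\beta}{4+2\beta}\le1-\frac\beta4+\frac{\beta^2}8.$$
*The upper bound holds even for uniform instances.*

*Proof.* The lower bound is Theorem 3. For the upper bound, let $N=\lceil1/\beta\rceil$. There are two *main* bidders of budget $1/\beta$, and each has its own *helper* of budget $1/2$. The keywords are as follows.

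- One *central* keyword of price $1$ is wanted by both main bidders.
- Each main bidder has private keywords of price at most $1$ and total price $1/\beta-1$.
- Each main bidder shares $2N$ keywords of price $1/(2N)$ with its helper.

Every bid is at most a $\beta$ fraction of its bidder's budget.

In the LP, each main bidder always takes its private keywords. With probability $1/2$ it adds the central keyword, and otherwise it adds its $2N$ shared keywords. Each helper takes a uniformly random set of $N$ of its shared keywords. This is feasible and exhausts all budgets, so $\mathrm{CLP}=2/\beta+1$.

In any allocation, some main bidder does not receive the central keyword. The remaining keywords wanted by that bidder or its helper have total price $1/\beta$, while their budgets sum to $1/\beta+1/2$. The revenue is therefore at most
$$\mathrm{CLP}-\frac12=\Big(1-\frac{\beta}{4+2\beta}\Big)\mathrm{CLP}.$$
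The last inequality of the theorem follows from $1/(1+\beta/2)\ge1-\beta/2$. □

## References

1. Andelman, N., Mansour, Y.: Auctions with budget constraints. In: SWAT 2004, 26–38
2. Azar, Y., Birnbaum, B., Karlin, A.R., Mathieu, C., Nguyen, C.T.: Improved approximation algorithms for budgeted allocations. In: ICALP 2008, 186–197
3. Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: Solving packing integer programs via randomized rounding with alterations. Theory of Computing **8** (2012)
4. Buchbinder, N., Feldman, M.: Deterministic algorithms for submodular maximization problems. In: SODA 2016
5. Chakrabarty, D., Goel, G.: On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP. SIAM J. Comput. **39**(6) (2010) 2189–2211
6. Feige, U., Vondrák, J.: Approximation algorithms for allocation problems: Improving the factor of $1-1/e$. In: FOCS 2006, 667–676
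7. Gandhi, R., Khuller, S., Parthasarathy, S., Srinivasan, A.: Dependent rounding and its applications to approximation algorithms. J. ACM **53**(3) (2006)
8. Kalaitzis, C.: An improved approximation guarantee for the maximum budgeted allocation problem. In: SODA 2016. arXiv:1511.09293
9. Kalaitzis, C., Mądry, A., Newman, A., Poláček, L., Svensson, O.: On the configuration LP for maximum budgeted allocation. In: IPCO 2014. arXiv:1403.7519
10. Kell, N., Sun, K.: Approximations for allocating indivisible items with concave-additive valuations. arXiv:2109.00081
11. Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**(5) (1980)
12. Mehta, A., Saberi, A., Vazirani, U., Vazirani, V.: AdWords and generalized online matching. J. ACM **54**(5) (2007)
13. Srinivasan, A.: Budgeted allocations in the full-information setting. In: APPROX 2008
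14. Viswanathan, V.: Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture. arXiv:2605.27098 (2026)
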